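# How many samples determine the Fourier ratio?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery theorems based on the Fourier ratio of a signal $f:\mathbb Z_N\to\mathbb C$ assume a bound on $\mathrm{FR}(f)$. We ask how many values of $f$ must be read to estimate $\mathrm{FR}(f)$ itself. For signals of subpolynomial coherence observed on a random set of density $p\to0$, we show that the smallest possible error is
$$(1+o(1))\,\Phi\big(\sqrt{2p\log N}\big)\sqrt N .$$
Here $\Phi$ is defined by a one-variable approximation problem, $\Phi(0)=1/2$, and $\Phi(L)\sim\beta/L$ as $L\to\infty$, where $\beta=0.2801\ldots$ is Bernstein's constant. The critical number of samples is therefore of order $N/\log N$. This remains so for adaptively chosen samples and for $\pm1$-valued signals. For signals of bounded coherence with $\mathrm{FR}(f)\le r\le\sqrt N/\log N$, any fixed proportion of the values gives an optimal error of order $r/\sqrt{\log r}$.

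## 1. Introduction

Aldaleh et al. [1] proposed the Fourier ratio
$$\mathrm{FR}(f)=\frac{\sum_\xi|\widehat f(\xi)|}{\big(\sum_\xi|\widehat f(\xi)|^2\big)^{1/2}}\in[1,\sqrt N]$$
as a measure of the complexity of a nonzero signal $f:\mathbb Z_N\to\mathbb C$. Their recovery theorem, like the later ones in [4, 5], takes a bound on $\mathrm{FR}(f)$ as input. An observer who has only samples must get that bound from somewhere.

It is suggested in [1] that the ratio can be read off from the sample itself. We shall see that this fails, which raises the question studied here: *how accurately can any procedure estimate the Fourier ratio from part of a signal?*

### 1.1. Structure of this paper

- Subsections 1.2 and 1.3 contain notation and background.
- Subsection 1.4 computes the Fourier ratio of a random restriction.
- Subsection 1.5 states the main result, the exact asymptotic error for random samples.
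- Subsections 1.6 and 1.7 treat adaptively chosen samples and small Fourier ratios.
- Section 2 contains the proofs.

### 1.2. Normalization and notation

Put $\chi(t)=e^{2\pi it/N}$ and $u_\xi(x)=N^{-1/2}\chi(x\xi)$. The Fourier transform is unitary, so $f=\sum_\xi\widehat f(\xi)u_\xi$. Norms $\|\cdot\|_q$ of signals and averages $\mathbb E_x,\mathbb E_\xi$ refer to the uniform *probability* measure. With $W(f)=\|\widehat f\|_1$, we have
$$\mathrm{FR}(f)=\sqrt N\,W(f)/\|f\|_2,\qquad |W(f)-W(h)|\le\|f-h\|_2 .$$

A single large value can control $\mathrm{FR}(f)$ and be missed by the sample. As in [1], we therefore bound the coherence $\mu(f)=\|f\|_\infty^2/\|f\|_2^2$. Set
$$\mathcal C(r,K)=\{f\ne0:\ \mathrm{FR}(f)\le r,\ \mu(f)\le K\}.$$

A *sample of density $p$* is a set $X$ containing each point independently with probability $p$. An *estimator* is a possibly randomized function $T$ of $X$ and $f|_X$. Let $\mathcal E_p(r,K)$ be the infimum of those $\delta$ for which some estimator satisfies
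$$\mathbb P\big(|T-\mathrm{FR}(f)|\le\delta\big)\ge2/3\qquad\text{for every }f\in\mathcal C(r,K).$$
A sample of density $p$ can simulate independent samples whose densities add up to at most $p$.

We identify $\mathbb C$ with $\mathbb R^2$. On $\mathbb C^d$, the Euclidean norm is $|\cdot|$, the Hermitian product is $(\cdot,\cdot)$, and its real part is $\langle\cdot,\cdot\rangle$. The letters $G,G_\xi$ denote independent complex Gaussians with $\mathbb E|G|^2=1$, and $g$ denotes a vector of them. We write $o_P(1)$ for a term tending to zero in probability. "With high probability" means with probability $1-o(1)$.

### 1.3. Some background results

**Theorem 1.1** (Bernstein [2]). *The number*
$$\beta=\inf_B\ \sup_{x\in\mathbb R}\big||x|-B(x)\big|,$$
*where $B$ ranges over real entire functions of exponential type at most $1$, is finite and positive.*

Its value is $0.28016\ldots$ [15].

The closest earlier work concerns estimating $\frac1N\sum|\theta_j|$ when every $\theta_j$ is observed in independent Gaussian noise. Lepski, Nemirovski and Spokoiny [11] used approximation of $|x|$ for upper bounds and moment-matching priors for lower bounds. Cai and Low [6] found the sharp risk for bounded $\theta_j$, which involves $\beta$, and the order $(\log N)^{-1/2}$ of the error for unbounded $\theta_j$. We follow this duality scheme, which is treated in general in [12]. A sample size of order $N/\log N$ is also familiar from entropy estimation [14].

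Those Gaussian lower bounds use the product structure of the observations. Here there is no noise and no such structure: we see about $pN$ exact linear combinations of the Fourier coefficients, and each coefficient is hidden only by the others. Tests for Fourier sparsity [10] do not answer our question either, since a small perturbation in $L^2$ can multiply the Fourier ratio by a large factor.

### 1.4. The Fourier ratio of a random restriction

**Proposition 1.2.** *Let $\|f\|_2=1$, and let $X$ be a sample of density $p$. If $pN/\mu(f)\to\infty$, then*
$$\frac{\mathrm{FR}(f1_X)}{\sqrt N}=\mathbb E_\xi\,\mathbb E\big|\sqrt p\,\widehat f(\xi)+\sqrt{1-p}\,G\big|+o_P(1).$$

When $p\to0$, the right side tends to $\sqrt\pi/2$ for every $f$, including $f=1$. So the statement in [1] (November 2025 version) that random restriction preserves the Fourier ratio is false. In its proof, the fluctuation term carries a factor $N^{-1}$ where the normalization gives $N^{-1/2}$.

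### 1.5. The exact error for random samples

For $L\ge0$, let $\Phi(L)$ be the infimum of $\alpha+\alpha'$ over all $\alpha,\alpha'\ge0$ for which some real entire function $B$ of exponential type at most $L$ satisfies
$$\big||x|-B(x)\big|\le\alpha+\alpha'x^2\qquad(x\in\mathbb R).\tag{1.1}$$

**Lemma 1.3.** *The function $\Phi$ is continuous, positive and nonincreasing. Moreover, $\Phi(0)=1/2$, and $L\Phi(L)\to\beta$ as $L\to\infty$.*

Our main result is the following.

**Theorem 1.4.** *Let $N\to\infty$, $p\to0$ and $\log^2N\le K\le N^{o(1)}$. Then*
$$\mathcal E_p(\sqrt N,K)=(1+o(1))\,\Phi\big(\sqrt{2p\log N}\big)\sqrt N .$$

Thus, with $o(N/\log N)$ samples, nothing does asymptotically better than always answering $\sqrt N/2$. If $\varepsilon\to0$ and $\varepsilon^2\log N\to\infty$, the number of samples needed for error $\varepsilon\sqrt N$ is
$$\Big(\frac{\beta^2}2+o(1)\Big)\frac N{\varepsilon^2\log N}.$$

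**Remark 1.5.** Normalize $\|f\|_2=1$, and consider the characteristic function $\omega\mapsto\mathbb E_\xi e^{i\langle\omega,\widehat f(\xi)\rangle}$. The proof shows that $cN/\log N$ samples determine it inside the disc of radius $\sqrt{2c}$. In the worst case, they cannot separate two distributions whose characteristic functions agree on a larger disc. The second statement is the main difficulty. It requires the other, non-Gaussian, coefficients to hide a given one as effectively as Gaussian noise of the same variance. We prove this by a contour shift.

### 1.6. Adaptively chosen samples

Choosing the sample points does not change the order of the threshold.

**Theorem 1.6.** *Consider randomized algorithms that choose each point after seeing the previous values and must succeed with probability $2/3$. Let $N$ be sufficiently large.*

*(a) For every $\varepsilon\in(0,1/2)$ there are $K,c>0$ such that distinguishing $\mathrm{FR}(f)\le\varepsilon\sqrt N$ from $\mathrm{FR}(f)\ge(1-\varepsilon)\sqrt N$, for signals with $\mu(f)\le K$, requires $cN/\log N$ values.*

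*(b) There are absolute constants $\varepsilon_0,c>0$ such that estimating $\mathrm{FR}(f)$ within $\varepsilon_0\sqrt N$, for $f:\mathbb Z_N\to\{-1,1\}$, requires $cN/\log N$ values.*

By Theorem 1.4, $O(N/\log N)$ random samples suffice for both tasks.

### 1.7. Signals with small Fourier ratio

When the ratio is small, an error of $\varepsilon\sqrt N$ is of no use. In that case the optimal order of the error does not depend on $N$.

**Theorem 1.7.** *Fix $p\in(0,1)$ and $K>1$. There are $c,C,r_0>0$, depending only on $p$ and $K$, such that for $r_0\le r\le\sqrt N/\log N$,*
$$c\,\frac r{\sqrt{\log r}}\le\mathcal E_p(r,K)\le C\,\frac r{\sqrt{\log r}}.$$
*The upper bound holds for all $r_0\le r\le\sqrt N$.*

So one percent of the values gives error $o(r)$ as $r\to\infty$, and ninety-nine percent improves that error only by a constant factor.

**Remark 1.8.** We do not determine the sharp constants in Theorems 1.6 and 1.7. In particular, we do not know whether chosen samples can improve on the function $\Phi$.

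## 2. Proofs of the main results

### 2.1. Proof of Proposition 1.2

We use a variant of a theorem of Freedman and Lane [9].

**Lemma 2.1.** *Let the $e(x)$ be independent and centered, with $|e(x)|\le\delta\sqrt N$ and $\mathbb E\|e\|_2^2=v^2\le1$. As $\delta\to0$, uniformly over deterministic signals $y$,*
$$W(y+e)=\mathbb E_\xi\mathbb E|\widehat y(\xi)+vG|+o_P(1).$$

*Proof.* Compare the covariance matrix of $(\widehat e(\xi),\widehat e(\xi'))\in\mathbb R^4$ with that of $(vG_1,vG_2)$. The entries of the difference are bounded linear combinations of the real and imaginary parts of
$$\mathbb E_x\big[\chi(-x\zeta)\,\mathbb E|e(x)|^2\big],\qquad \mathbb E_x\big[\chi(-x\zeta)\,\mathbb E e(x)^2\big],\qquad \zeta\in\{2\xi,2\xi',\xi\pm\xi'\}.$$
By Plancherel, these have mean square at most $2\delta^2$ over $(\xi,\xi')$. By Lindeberg's theorem, the two vectors are therefore asymptotically equal in law for all but a proportion $o(1)$ of the pairs.

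Their fourth moments are bounded, and $\varphi_\xi(z)=|\widehat y(\xi)+z|-|\widehat y(\xi)|$ is $1$-Lipschitz and vanishes at $0$. Hence the second moment of $\mathbb E_\xi[\varphi_\xi(\widehat e(\xi))-\mathbb E\varphi_\xi(vG)]$ tends to zero. ∎

Apply the lemma with $y=\sqrt p f$ and $e=(1_X-p)f/\sqrt p$. The denominator of the ratio is controlled by
$$\mathbb E\Big(\frac{\|f1_X\|_2^2}{p\|f\|_2^2}-1\Big)^2\le\frac{\mu(f)}{pN}.\tag{2.1}$$
This proves the proposition. ∎

### 2.2. Proof of Lemma 1.3

If $B$ has type at most $L$ and $|B(x)|\le C(1+x^4)$ on $\mathbb R$, the Phragmén–Lindelöf principle gives
$$|B(w)|\le C(1+|w|)^4e^{L|\operatorname{Im}w|}.\tag{2.2}$$
Such functions therefore form a normal family.

Clearly $\Phi$ is nonincreasing. Rescaling shows that, for $L>0$,
$$\Phi(L)=\inf\,(\alpha/L+\alpha'L),\tag{2.3}$$
where the infimum is over solutions of (1.1) of type at most $1$. Thus $L\Phi(L)$ is nondecreasing and at most $\beta$. The two monotonicity properties give continuity on $(0,\infty)$. As $L\to\infty$, near-minimizers in (2.3) have $\alpha'\to0$, and passing to a limit of them shows that $L\Phi(L)\to\beta$. In particular, $\Phi>0$.

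The choice $B=(1+x^2)/4$, $\alpha=\alpha'=1/4$ gives $\Phi(0)\le1/2$. We may always take $B$ even. By (2.2) and (1.1), a limit of near-minimizers as $L\to0$ has the form $b_0+b_2x^2$. Testing (1.1) at $0$, $\infty$ and $1$ gives
$$b_0\le\alpha,\qquad b_2\le\alpha',\qquad 1-b_0-b_2\le\alpha+\alpha'.$$
Hence $\Phi(0+)\ge1/2$. ∎

### 2.3. Proof of the upper bound in Theorem 1.4

We allow a known approximation $f_0$ to $f$, since Theorem 1.7 will need one.

**Proposition 2.2.** *Fix $\eta\in(0,1/2)$ and a solution $(B,\alpha,\alpha')$ of (1.1) of type at most $1$. Let $f_0,s,n,p,L$ be given, with $L^2s^2\le2(1-\eta)p\log n$. There is an estimator $T$ such that, whenever $h=f-f_0$ satisfies $\|h\|_2\le s$ and $\|h\|_\infty^2\le s^2N/n$,*
$$|T-W(f)|\le\frac{\alpha+o_P(1)}L+\alpha'L\|f\|_2^2$$
*as $n\to\infty$, uniformly in the other data.*

*Proof.* **Step 1: the characteristic function.** Put $\gamma=(1-\eta/2)\log n$, and let $\omega\in\mathbb C$ satisfy $|\omega|^2s^2\le2p\gamma$. Define
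$$\theta_x(\xi)=N^{-1/2}\langle\omega,h(x)\chi(-x\xi)\rangle,\qquad
S(\omega)=\mathbb E_\xi\,e^{i\langle\omega,\widehat f_0(\xi)\rangle}\prod_{x\in X}\Big(1+\frac{e^{i\theta_x(\xi)}-1}p\Big).$$
The product inverts the erasures one coordinate at a time, a device known from population recovery [8]. By independence, $\mathbb ES(\omega)=\mathbb E_\xi e^{i\langle\omega,\widehat f(\xi)\rangle}$.

Write $\lambda=(1-p)/p$, $\theta_x=\theta_x(\xi)$ and $\theta_x'=\theta_x(\xi')$. Computing the second moment in the same way gives
$$\operatorname{Var}S(\omega)\le\mathbb E_{\xi,\xi'}\Big|\prod_x\big(1+\lambda(1-e^{-i\theta_x})(1-e^{i\theta'_x})\big)-1\Big|.$$
We have $\sum_x\theta_x^2\le2p\gamma$ and $\theta_x^2\le2p\gamma/n$. The last product therefore equals $\exp\big(\lambda\sum_x\theta_x\theta_x'+O(n^{-1/3})\big)$. Furthermore,
$$\lambda\Big|\sum_x\theta_x\theta'_x\Big|\le\gamma A_1(\xi-\xi')+\gamma A_2(\xi+\xi'),$$
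where
$$A_1(\zeta)=s^{-2}\big|\mathbb E_x|h(x)|^2\chi(-x\zeta)\big|,\qquad A_2(\zeta)=s^{-2}\big|\mathbb E_xh(x)^2\chi(-x\zeta)\big|.$$

Here $0\le A_j\le1$, and $\mathbb EA_j^2\le1/n$ by Plancherel. The inequality $e^{\gamma A}\le1+\gamma A+e^\gamma A^2$ then gives $\mathbb Ee^{\gamma A_j}\le1+O(n^{-\eta/2})$. The pair $(\xi-\xi',\xi+\xi')$ has density at most $2$ with respect to the uniform distribution on $\mathbb Z_N^2$. Thus
$$\operatorname{Var}S(\omega)\le2\big(e^{O(n^{-1/3})}\,\mathbb Ee^{\gamma A_1}\,\mathbb Ee^{\gamma A_2}-1\big)=O(n^{-\eta/2}).\tag{2.4}$$

**Step 2: the modulus.** Take $B$ even. Then $B(\sqrt{z_1^2+z_2^2})$ is entire on $\mathbb C^2$, and $|\operatorname{Im}\sqrt{z_1^2+z_2^2}|\le|\operatorname{Im}(z_1,z_2)|$. By (2.2) and the Paley–Wiener–Schwartz theorem, the function $B(|z|)$ on $\mathbb R^2$ has spectrum in the unit disc.

Fix a Schwartz function $J$ with spectrum in that disc and $0\le J\le1=J(0)$. Put
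$$\delta=(\log n)^{-2},\qquad \psi_1(z)=B(|z|)J(\delta z),\qquad \psi_2(z)=|z|(1-J(\delta z)).$$
Then $\big||z|-\psi_1(z)-\psi_2(z)\big|\le\alpha+\alpha'|z|^2$. It suffices to estimate each $\mathbb E_\xi\psi_j(L\widehat f(\xi))$ within $o_P(1)$, add the two estimates, and divide by $L$.

We have $\psi_1(z)=\int_{|\omega|\le1+\delta}e^{i\langle\omega,z\rangle}k(\omega)\,d\omega$ with $|k|\le C\delta^{-4}$. By (2.4), the estimate $\operatorname{Re}\int S(L\omega)k(\omega)\,d\omega$ has mean absolute error $O(\delta^{-4}n^{-\eta/4})$.

For $\psi_2$, replace $f$ by the observable signal $f_0+h1_X/p=f+e$. Since $|\nabla\psi_2|\le C$ and $|\nabla^2\psi_2|\le C\delta$, Taylor's theorem and Plancherel show that the error is
$$L\,\mathbb E_x\langle v(x),e(x)\rangle+O(\delta L^2\|e\|_2^2),$$
where $v$ is deterministic and $\|v\|_2\le C$. The first term is centered, with variance $O(\log n/n)$. The second has mean absolute value $O(\delta\log n)$. ∎

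Set $L_N=\sqrt{2p\log N}$. Passing to subsequences, we may assume throughout the proof of Theorem 1.4 that $L_N\to L_0\in[0,\infty]$. If $L_0=0$, the constant answer $\sqrt N/2$ gives the upper bound.

Otherwise, use a sample of density $\eta p$ to estimate $\|f\|_2$, and divide $f$ by the estimate. By (2.1), with high probability we then have $|\|f\|_2-1|\le N^{-1/3}$. Apply Proposition 2.2 to an independent sample of density $(1-\eta)p$, with
$$f_0=0,\qquad s=1+N^{-1/3},\qquad n=N/K,\qquad L=(1-2\eta)L_N.$$
If $L_0<\infty$, choose $B$ nearly optimal in (2.3) at $(1-2\eta)L_0$. If $L_0=\infty$, choose $B$ nearly optimal in Theorem 1.1, with $\alpha'=0$. Letting $\eta\to0$ and using Lemma 1.3 finishes the upper bound. ∎

### 2.4. Some tools for the lower bounds

We use Le Cam's method. Suppose that two random signals give observations whose laws are $o(1)$ apart in total variation. Suppose also that, with probability at least $0.9$, the $j$th signal lies in the class and has Fourier ratio within $\delta$ of $m_j$, for $j=0,1$. Then no estimator achieves an error below $|m_1-m_0|/2-\delta$ with probability $2/3$.

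Our random signals are built from independent rotation-invariant Fourier coefficients. For a signal with such coefficients, conditioning on their moduli and applying Hoeffding's inequality gives
$$\mu(f)=O(\log N)\quad\text{with high probability.}\tag{2.5}$$

Call two rotation-invariant probability measures $\nu_0,\nu_1$ on $\mathbb C$ *$L$-twins* if:

- both have second moment $1$ and finite fourth moment;
- both dominate $c(1+|z|)^{-8}\,dz$ for some $c>0$;
- their characteristic functions agree for $|\omega|\le L$.

Their *gap* is $\int|z|\,d(\nu_1-\nu_0)$.

**Lemma 2.3.** *For $L>0$ and $0<d<\Phi(L)$, there are $L$-twins with gap greater than $2d$.*

*Proof.* Work in the space of continuous real functions on $\mathbb C$ that are $o(|z|^4)$ at infinity, with norm $\sup|\varphi|/(1+|z|^4)$. Let $V$ consist of the real Schwartz functions with spectrum in the disc of radius $L$. The function $|z|$ is not in the closure of the convex set
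$$V+\{\varphi:\ |\varphi|\le\alpha+\alpha'|z|^2\text{ for some }\alpha,\alpha'\ge0\text{ with }\alpha+\alpha'\le d\}.$$
Otherwise, restricting to the real axis and taking a limit by (2.2) would give $\Phi(L)\le d$.

Hahn–Banach separation yields a signed measure $D$ with finite fourth moment, annihilating $V$, such that
$$\int|z|\,dD>d\,\max\Big(\int d|D|,\ \int|z|^2\,d|D|\Big).$$
Normalize the maximum to be $2$. The Fourier transform of $D$ vanishes on the disc. Hence $D^+$ and $D^-$ have equal masses and equal second moments, all at most $1$.

Complete them to probability measures by adding mass at $0$, and average over rotations. Finally, mix each with a small multiple of the same dilate of the probability density $c(1+|z|)^{-8}$. Choose the dilation so that the second moments become $1$. ∎

Let $H$ be a finite-dimensional complex Hilbert space, and consider
$$Y=g+\sum_\xi b_\xi v_\xi,\tag{2.6}$$
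with finitely many fixed vectors $v_\xi\in H$. The $b_\xi$ are independent of each other and of $g$, with law $\nu_t=(1-t)\nu_0+t\nu_1$. Write $\mathrm{TV}$ for the total variation distance between the laws of $Y$ at $t=0$ and $t=1$.

Define $V_\xi:\mathbb R^2\to H$ by $V_\xi z=zv_\xi$, and put $Y_\xi=Y-V_\xi b_\xi$. The next lemma bounds $\mathrm{TV}$ in terms of weights that translate $Y_\xi$ in an imaginary direction.

**Lemma 2.4.** *Let $\nu_0,\nu_1$ be $L$-twins, $0<L'<L$ and $R\ge1$. Suppose that, for every $t\in[0,1]$ and $y\in\mathbb R^2$ with $|y|=R$, there are square-integrable functions $\Lambda_\xi$ of $g$ and $(b_j)_{j\ne\xi}$ such that*
$$\mathbb E\,\Lambda_\xi e^{i\langle\lambda,Y_\xi\rangle}=e^{\langle\lambda,V_\xi y\rangle}\,\mathbb Ee^{i\langle\lambda,Y_\xi\rangle}\qquad(\lambda\in H)\tag{2.7}$$
*and*
$$\sum_{\xi,\xi'}\big\|\mathbb E[\Lambda_\xi\overline{\Lambda_{\xi'}}\mid b_\xi,b_{\xi'}]\big\|_\infty\le\Theta^2 .$$
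*Then $\mathrm{TV}\le C\Theta e^{-L'R}$, where $C$ depends only on the twins, $L$ and $L'$.*

*Proof.* Put $\Delta=\nu_1-\nu_0$. Its characteristic function $\widehat\Delta$ has bounded derivatives up to order four and vanishes for $|\omega|\le L$.

Fix $L''\in(L',L)$. Take a finite smooth partition of unity $(\psi_k)$ in the angle of $\omega$, independent of $R$, and vectors $y_k$ of length $R$, such that $\langle\omega,y_k\rangle\ge(L''/L)R|\omega|$ on the support of $\psi_k$. Define functions $\Delta_k$ by
$$\widehat\Delta_k(\omega)=\widehat\Delta(\omega)\psi_k(\omega)e^{-\langle\omega,y_k\rangle}.$$
Plancherel's theorem with four derivatives gives
$$\int|\Delta_k|^2(1+|z|)^8\,dz\le CR^8e^{-2L''R}.$$
So the density $s_k$ of $\Delta_k\,dz$ with respect to $\nu_t$ has norm at most $Ce^{-L'R}$ in $L^2(\nu_t)$.

Let $\Lambda_{\xi,k}$ be the weights for $y_k$. By (2.7) and independence,
$$\sum_{\xi,k}\mathbb E\,s_k(b_\xi)\Lambda_{\xi,k}e^{i\langle\lambda,Y\rangle}
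=\sum_\xi\widehat\Delta(V_\xi^*\lambda)\,\mathbb Ee^{i\langle\lambda,Y_\xi\rangle}
=\frac d{dt}\mathbb Ee^{i\langle\lambda,Y\rangle}.$$
By uniqueness of Fourier transforms, the derivative of the law of $Y$ has total mass, in absolute value, at most
$$\sum_k\Big(\mathbb E\Big|\sum_\xi s_k(b_\xi)\Lambda_{\xi,k}\Big|^2\Big)^{1/2}\le C\Theta e^{-L'R}.$$
Integrate over $t$. ∎

To construct weights, regard $H$ as a real space and extend $\langle\cdot,\cdot\rangle$ bilinearly to $H\otimes_{\mathbb R}\mathbb C$. In the definitions of weights, the scalar $i$ and conjugation refer to this complexification. For $w\in H\otimes_{\mathbb R}\mathbb C$, put
$$\mathcal G(w)=\exp\big(2\langle g,w\rangle-\langle w,w\rangle\big).$$
Gaussian integration gives
$$\mathbb E\,\mathcal G(w)e^{i\langle\lambda,g\rangle}=e^{i\langle\lambda,w\rangle}\mathbb Ee^{i\langle\lambda,g\rangle},\qquad
\mathbb E\,\mathcal G(w)\overline{\mathcal G(w')}=e^{2\langle w,\overline{w'}\rangle}.\tag{2.8}$$
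In particular, the weights $\Lambda_\xi=\mathcal G(-iV_\xi y)$ satisfy (2.7), with
$$\Theta^2=\sum_{\xi,\xi'}\exp\big(2R^2\langle v_\xi,v_{\xi'}\rangle\big).\tag{2.9}$$

**Corollary 2.5.** *Fix $L$-twins and $0<L_1<L$. Suppose that (2.6) has at most $n$ terms, that $|v_\xi|^2\le L_1^2/(2\log n)$, and that $|\sum z_\xi v_\xi|^2\le C\sum|z_\xi|^2$ for all $(z_\xi)$. Then $\mathrm{TV}\to0$ as $n\to\infty$.*

*Proof.* Take $R=(\log n)/L_1$. Each exponent $x$ in (2.9) is at most $\log n$, so $e^x\le e+nx^2$. For fixed $\xi$, the sum of $x^2$ over $\xi'$ is $O(\log^3n)$. Hence $\Theta\le n^{1+o(1)}$. Choose $L'\in(L_1,L)$. ∎

The last tool is a block form of the random paving theorem of Bourgain and Tzafriri [3]. The proof uses their extrapolation argument; see also [13].

**Lemma 2.6.** *Let $A$ be a Hermitian $n\times n$ matrix with $\|A\|\le1$ and entries of modulus at most $n^{-1/3}$. Partition the indices into blocks of size at most $n^{1/20}$. Keep each block independently with probability $t$, and let $P$ be the resulting coordinate projection. With high probability, $\|PAP\|\le20t^{1/5}+o(1)$.*

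*Proof.* Let $k=2\lceil\log n\rceil$. We have $\mathbb E\operatorname{tr}(PAP)^k=\sum_{j=1}^kc_jt^j$, where $c_j$ collects the closed walks meeting exactly $j$ blocks. For $j\le k/5$, counting walks gives
$$|c_j|\le n^j(kn^{1/20})^kn^{-k/3}\le(kn^{-1/12})^k.$$
The polynomial is bounded by $n$ on $[0,1]$. By the Bernstein–Walsh inequality, it is bounded by $6^kn$ on the unit circle, so every $|c_j|\le6^kn$. Therefore
$$\mathbb E\|PAP\|^k\le k(kn^{-1/12})^k+k(10t^{1/5})^k,$$
and Markov's inequality finishes the proof. ∎

### 2.5. Proof of the lower bound in Theorem 1.4

The error is nonincreasing in $p$, and $\Phi$ is continuous at $0$. So the case $L_0=0$ follows from the case $0<L_0<\infty$.

When describing observations, we restrict the vectors $u_\xi$ to $X$. The restrictions satisfy
$$\sum_\xi u_\xi u_\xi^*=I,\qquad |u_\xi|^2=\bar p:=|X|/N.$$
With high probability, $\bar p\sim p$.

**Case 1: $L_0=\infty$.** Fix a small $\eta>0$ and $L$-twins with gap greater than $2(1-\eta)\Phi(L)$. By Hoeffding's inequality, there is a set $\Gamma\subset\mathbb Z_N$ with
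$$\big|\mathbb E_\xi(1_\Gamma(\xi)-\eta)\chi(x\xi)\big|\le N^{-1/3}\qquad\text{for all }x.$$
Put $\varepsilon=(1-\eta)L/L_N$, which tends to zero, and define
$$\widehat f(\xi)=\eta^{-1/2}G_\xi\quad(\xi\in\Gamma),\qquad \widehat f(\xi)=\varepsilon b_\xi\quad(\xi\notin\Gamma).$$

Apply Lemma 2.6, with blocks of size one, to the Fourier multiplier $1_\Gamma-\eta$. Since $p\to0$, the Gaussian part of $f|_X$ has covariance $\Sigma\succeq(1-o(1))I$ with high probability. Then $\Sigma^{-1/2}f|_X$ has the form (2.6), with $v_\xi=\varepsilon\Sigma^{-1/2}u_\xi$, and
$$2|v_\xi|^2\log N\le(1-\eta+o(1))^2L^2.$$
By Corollary 2.5, the observations under the two priors are $o(1)$ apart.

Under $\nu_j$, Chebyshev's inequality gives
$$\frac{\mathrm{FR}(f)}{\sqrt N}=\frac{\sqrt{\pi\eta}}2+(1-\eta)\varepsilon\int|z|\,d\nu_j+\varepsilon\,o_P(1).$$
By (2.5) and Le Cam's method,
$$\liminf\frac{L_N\,\mathcal E_p(\sqrt N,K)}{\sqrt N}\ge(1-\eta)^3L\Phi(L).$$
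Let $\eta\to0$ and $L\to\infty$, and use Lemma 1.3.

**Case 2: $0<L_0<\infty$.** Now the twins must carry almost all the energy, so the Gaussian weights are insufficient. Fix $L>L_0$, a pair of $L$-twins, and a small $\tau>0$. Set
$$\widehat f(\xi)=b_\xi+\tau G_\xi.$$
Under $\nu_j$, we have $\mathrm{FR}(f)/\sqrt N=\int|z|\,d\nu_j+O(\tau)+o_P(1)$. By (2.5), Lemma 2.3 and the continuity of $\Phi$, it remains to prove that $\mathrm{TV}\to0$.

Fix $X$ with $\bar p\sim p$ and $|(u_j,u_k)|\le N^{-1/2}\log N$ for all $j\ne k$. These conditions hold with high probability. The observation $f|_X/\tau$ has the form (2.6), with $v_j=u_j/\tau$.

Choose $L'<L$ and $a_0<1$ with $L'\sqrt{a_0}>L_0$. Choose $M$ so that
$$a:=\int_{|z|\le M}|z|^2\,d\nu_t\ge a_0\qquad\text{for every }t\in[0,1].$$
Put $R^2=a_0\log N/(2p)$. We shall construct weights with $\Theta\le N^{1+o(1)}$. Lemma 2.4 then gives
$$\mathrm{TV}\le N^{1-L'\sqrt{a_0}/L_0+o(1)}\to0.$$
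Constants below may depend on all the fixed parameters.

*Construction of the weights.* Fix $t$, $y$ and $\xi$. Define $z_\xi=0$, and $z_j=y(u_\xi,u_j)/(1-\bar p)$ for $j\ne\xi$. Then
$$\sum_jV_jz_j=V_\xi y,\qquad |z_j|\le N^{-1/2+o(1)},\qquad
\frac2a\sum_j|z_j|^2=\frac{2R^2\bar p}{a(1-\bar p)}\le(1+o(1))\log N.\tag{2.10}$$

Write $b_j=\rho_j(\cos\phi_j,\sin\phi_j)$ and $b_j^\perp=\rho_j(-\sin\phi_j,\cos\phi_j)$. Set
$$\kappa_j=\frac2a\langle z_j,b_j^\perp\rangle1_{\rho_j\le M},\qquad
\kappa_j'=\frac{\partial\kappa_j}{\partial\phi_j}=-\frac2a\langle z_j,b_j\rangle1_{\rho_j\le M},$$
and
$$d_j=(\cosh\kappa_j-1)\,b_j+i\big(\sinh\kappa_j\;b_j^\perp-z_j\big)\in\mathbb R^2\otimes\mathbb C.$$

Given $\rho_j$, the angle $\phi_j$ is uniform, and $e^{i\langle\omega,b_j\rangle}$ is an entire periodic function of it. Moving the contour from $\phi_j$ to $\phi_j+i\kappa_j$ gives
$$\mathbb E\,(1+i\kappa_j')\,e^{i\langle\omega,b_j+d_j\rangle}=e^{\langle\omega,z_j\rangle}\,\mathbb Ee^{i\langle\omega,b_j\rangle}\qquad(\omega\in\mathbb R^2).\tag{2.11}$$
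Define
$$\Lambda_\xi=\mathcal G\Big(\sum_jV_jd_j\Big)\prod_j(1+i\kappa_j').$$
This does not depend on $b_\xi$. To verify (2.7), integrate in $g$ using (2.8), apply (2.11) with $\omega=V_j^*\lambda$ in each coordinate, and use the first identity in (2.10).

Rotation invariance gives $\mathbb E\kappa_j'=0$ and $\mathbb E\kappa_jb_j^\perp=z_j$. Consequently,
$$|\kappa_j'|+|d_j|\le C|z_j|,\qquad |\mathbb Ed_j|\le C|z_j|^2.\tag{2.12}$$

*Correlations of the weights.* Use tildes for the objects belonging to $\xi'$, which may equal $\xi$. From now on, expectations and norms of random variables are conditional on $b_\xi,b_{\xi'}$. All bounds are uniform in these two values. Put
$$Q_{jk}=2\big\langle V_jd_j,V_k\overline{\tilde d_k}\big\rangle,\qquad Q=\sum_{j\ne k}Q_{jk},\qquad
w_j=(1+i\kappa_j')(1-i\tilde\kappa_j')e^{Q_{jj}}.$$
By (2.8),
$$\mathbb E\Lambda_\xi\overline{\Lambda_{\xi'}}=\mathbb E\Big[e^Q\prod_jw_j\Big].\tag{2.13}$$

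Since $|v_j|^2=O(p)$, (2.10) and (2.12) give $\sum_j\|Q_{jj}\|_\infty=O(p\log N)=O(1)$. For $j\notin\{\xi,\xi'\}$,
$$\mathbb Ew_j=1+\frac2a\langle z_j,\tilde z_j\rangle+O(\|Q_{jj}\|_\infty),$$
and $w_j=1+o(1)$ uniformly for all $j$. If $\xi\ne\xi'$, then
$$\sum_j\langle z_j,\tilde z_j\rangle=\frac{R^2(1-2\bar p)}{(1-\bar p)^2}\langle u_\xi,u_{\xi'}\rangle=o(1).$$
Together with (2.10), this yields
$$\Big|\prod_j\mathbb Ew_j\Big|\le\begin{cases}C,&\xi\ne\xi',\\ N^{1+o(1)},&\xi=\xi'.\end{cases}\tag{2.14}$$
Similarly,
$$\Big\|\prod_jw_j\Big\|_2^2\le C\prod_j\mathbb E(1+\kappa_j'^2)(1+\tilde\kappa_j'^2)\le N^{2+o(1)}.\tag{2.15}$$

The quantity $Q$ is a bilinear form of operator norm $O(1)$ in the sequences $(d_j)$ and $(\overline{\tilde d_j})$. So $|Q|\le C\log N$ always. By (2.12), the sequences of means have $\ell^2$ norm at most $N^{-1/2+o(1)}$, even with the conditioned coordinates included. Centering both sequences therefore changes $Q$ by at most $N^{-1/2+o(1)}$.

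After centering, each off-diagonal term is centered in both of its variables and has modulus at most $N^{-3/2+o(1)}$. Two applications of Burkholder's inequality give $\|Q\|_k\le C_kN^{-1/2+o(1)}$ for every fixed $k$. In particular, $\mathbb P(|Q|>1)$ decays faster than every power of $N$. Since $e^{|Q|}\le N^C$, we obtain
$$\|e^Q-1-Q\|_2\le N^{-1+o(1)}.\tag{2.16}$$

Finally, by independence, $\mathbb E[Q\prod w_j]$ equals $\prod\mathbb Ew_j$ times the same bilinear form, evaluated at the sequences
$$\big(\mathbb E[w_jd_j]/\mathbb Ew_j\big)_j,\qquad \big(\mathbb E[w_j\overline{\tilde d_j}]/\mathbb Ew_j\big)_j.$$
That value is $O(\log N)$. Expanding $e^Q$ in (2.13) and using (2.15) and (2.16), we conclude that
$$\big|\mathbb E\Lambda_\xi\overline{\Lambda_{\xi'}}\big|\le C\log N\,\Big|\prod_j\mathbb Ew_j\Big|+N^{o(1)}.$$
Summing over $\xi,\xi'$ with (2.14) gives $\Theta^2\le N^{2+o(1)}$. This completes the proof of Theorem 1.4. ∎

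### 2.6. Proof of Theorem 1.6

Fix a small $\eta>0$. Since $\Phi(0+)=1/2$, Lemma 2.3 gives $L>0$ and $L$-twins with gap at least $1-\eta$. Their second moments are $1$, so
$$\int|z|\,d\nu_0\le\eta,\qquad\int|z|\,d\nu_1\ge1-\eta.\tag{2.17}$$
Let $Y=\eta g+\sum_\xi b_\xi u_\xi$ on all of $\mathbb Z_N$. Consider an algorithm that reads $m$ distinct values of $Y$, and put $q=m/(\eta^2N)$.

We change the laws of the $b_\xi$ from $\nu_0$ to $\nu_1$ one at a time. At step $\xi$, condition on the algorithm's coins and on all $b_j$ with $j\ne\xi$. After subtracting their contribution and dividing by $\eta$, the answers are
$$y_k=g(x_k)+b_\xi u_\xi(x_k)/\eta.$$
The likelihood ratio of $b_\xi=b$ against $b_\xi=0$ is
$$\exp\big(2\langle b,Z\rangle-q|b|^2\big),\qquad Z=\eta^{-1}\sum_k\overline{u_\xi(x_k)}\,y_k.$$

When $b_\xi=0$, each summand of $Z$ is, given the past, a complex Gaussian of variance $1/(\eta^2N)$. Thus $Z$ has the law of $\sqrt q\,G$, however the points are chosen. The conditional total variation distance at this step is therefore that of the scalar observation $G+\sqrt q\,b$.

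Apply Lemma 2.4 and (2.9) with one index, $L'=L/2$ and $R=L/(4q)$. The distance is at most $Ce^{-L^2/(16q)}$. If
$$m\le\frac{\eta^2L^2}{32}\cdot\frac N{\log N},$$
the sum over the $N$ steps is $O(1/N)$. The same bound holds for any signal obtained from $Y$ by a pointwise, possibly randomized, map.

By Khintchine's inequality conditional on the moduli of the coefficients, $\|Y\|_6\le C$ with probability at least $0.99$ for large $N$. Here $C$ is absolute.

**(a)** Let $f(x)$ be the projection of $Y(x)$ onto the disc of radius $1/\eta$. Then $|f-Y|\le\eta^2|Y|^3$. With probability at least $0.9$, we have $\mu(f)\le2/\eta^2$, and $\mathrm{FR}(f)/\sqrt N$ is $O(\eta)$ under $\nu_0$ and $1-O(\eta)$ under $\nu_1$. Take $\eta$ small in terms of $\varepsilon$.

**(b)** Fix a small $\lambda>0$, and take $\eta=\lambda^3$. Let $y(x)$ be the projection of $\lambda\operatorname{Re}Y(x)$ onto $[-1,1]$. Given $Y$, choose the $f(x)\in\{-1,1\}$ independently with means $y(x)$.

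On the event $\|Y\|_6\le C$, we have $\|y-\lambda\operatorname{Re}Y\|_2=O(\lambda^3)$. Lemma 2.1 and the law of large numbers show that, with probability at least $0.9$,
$$\frac{\mathrm{FR}(f)}{\sqrt N}=\mathbb E\Big|\frac\lambda2(c_1+\overline{c_2})+vG\Big|+O(\lambda^3),\qquad v^2=1-\frac{\lambda^2(1+\eta^2)}2.$$
Here $c_1,c_2$ are independent copies of $\widehat Y(\xi)$.

Under $\nu_0$, the expectation is $v\sqrt\pi/2+O(\eta)$. The function $\rho\mapsto\mathbb E|\rho+vG|$ is convex and increasing on $[0,\infty)$, and it is at least $v\sqrt\pi/2+c\rho^2$ on $[0,1]$. Under $\nu_1$, we have $\mathbb E|c_1+\overline{c_2}|\ge1-\eta$. By Jensen's inequality, the expectation is then at least $v\sqrt\pi/2+c'\lambda^2$. For small $\lambda$ the two values are separated, and Le Cam's method applies. ∎

### 2.7. Proof of Theorem 1.7

Constants in this subsection may depend on $p$ and $K$.

**The upper bound.** We construct the approximation $f_0$ in Proposition 2.2 by repeated hard thresholding, using the usual risk estimate over an $\ell^1$ ball (compare [7]). Split the sample into two independent samples of density $p/4$ and further independent samples of densities $p_j=p2^{-j-1}$, $j\ge1$.

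Use the first sample and (2.1) to normalize $f$. With probability at least $0.99$, this gives $\|f\|_2=1+O(N^{-1/2})$. In particular,
$$\|f\|_\infty\le b:=2\sqrt K,\qquad \mathbb E_\xi|F(\xi)|\le2r,\qquad\text{where }F=\sqrt N\,\widehat f.$$

Suppose that we know $f_j$ with $\|f_j\|_\infty\le b$ and $N\|f-f_j\|_2^2\le A_jr^2$, where $A_j\ge1$. From the sample $X_j$ of density $p_j$, form $f_j+(f-f_j)1_{X_j}/p_j$. Its Fourier transform, multiplied by $\sqrt N$, is $F+Z$. Each $Z(\xi)$ is a sum of independent centered variables, and
$$\mathbb E|Z(\xi)|^4\le CA_j^2r^4/p_j^3.$$

Replace by zero all values of $F+Z$ of modulus at most $2\theta$. The squared error at a frequency is at most $3\theta|F|$ if $|Z|\le\theta$, and at most $9|Z|^4/\theta^2$ otherwise. Invert the transform and project the values onto the disc of radius $b$, which cannot increase the error. Call the result $f_{j-1}$. With $\theta=rA_j^{2/3}/p_j$, Plancherel gives
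$$\mathbb E\,N\|f-f_{j-1}\|_2^2\le C2^jA_j^{2/3}r^2.$$

Take $A_j=64^jA$, with $A$ a sufficiently large constant. By Markov's inequality, the inductive hypothesis passes from $j$ to $j-1$ except with probability $2^{-j}/10$. It holds with $f_J=0$ for large enough $J$. Thus, with probability at least $0.9$, we reach $f_0$ with
$$\|f-f_0\|_2^2\le Ar^2/N,\qquad\|f-f_0\|_\infty\le2b.$$

Apply Proposition 2.2 to the remaining sample, with $\alpha'=0$, $s^2=Ar^2/N$, $n=Ar^2/(4b^2)$ and $L\asymp\sqrt{\log n}/s$. This estimates $\sqrt N\,W(f)=\mathrm{FR}(f)+O(1)$ within $Cr/\sqrt{\log r}$.

**The lower bound.** Let $n=\min(N,\lceil r^3\rceil)$. For large $r$, we have $\log n\asymp\log r$ and $r\le\sqrt n/\log n$. We build a signal on $\mathbb Z_n$ and place it on the interval $[0,n)$ of $\mathbb Z_N$. Here $u_\xi$ denotes the normalized characters of $\mathbb Z_n$, and $X'=X\cap[0,n)$.

Divide $\mathbb Z_n$ into intervals of lengths between $\ell=\lfloor n^{1/30}\rfloor$ and $2\ell$. Fix $t>0$ with $20t^{1/5}<(1-p)/2$. Let $S$ contain each interval independently with probability $t$.

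With high probability, the Gram matrix of the vectors $u_\xi|_{X'}$, minus $pI$, satisfies the hypotheses of Lemma 2.6. We may therefore fix $S$ with $|S|\ge tn/2$ such that, with high probability over $X'$, on $\mathbb C^{X'}$ we have
$$\sum_{\xi\in S}u_\xi u_\xi^*\preceq\frac{1+p}2I,\qquad\text{and hence}\qquad
\Sigma:=\sum_{\xi\notin S}u_\xi u_\xi^*\succeq\frac{1-p}2I.$$

Take twins satisfying (2.17), with $\eta$ small in terms of $t$. For a sufficiently small constant $c_0>0$, define
$$\varepsilon=\frac{c_0}{\sqrt{\log n}},\qquad c_\xi=1_{\xi\notin S}G_\xi+\varepsilon b_\xi,\qquad
f=1+\frac r{2\sqrt n}\,1_{[0,n)}\sum_{\xi\in\mathbb Z_n}c_\xi u_\xi.$$
Corollary 2.5, with $v_\xi=\varepsilon\Sigma^{-1/2}u_\xi|_{X'}$, shows that the two observations are $o(1)$ apart.

To compute the ratio, put
$$\mathcal D(s)=\frac1n\sum_{0\le x<n}e^{-2\pi ixs/n},\qquad
P(s)=\sum_\xi c_\xi\mathcal D(s-\xi),\qquad
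U=\mathbb E_{k\in\mathbb Z_N}|P(kn/N)|.$$
By (2.5), with high probability $\|f-1\|_\infty=o(1)$ and $\|f\|_2=1+O(1/\log n)$. Consequently,
$$\mathrm{FR}(f)=\big(1+O(1/\log n)\big)\frac{rU}2+O(1).\tag{2.18}$$

We have $\sum_\xi|\mathcal D(s-\xi)|^2=1$, and $|\mathcal D(s)|\le\min(1,1/(2|s|))$ for $|s|\le n/2$. Hence $\mathbb EU\le1+o(1)$. Changing one $c_\xi$ by $z$ changes $U$ by $O(|z|\log n/n)$, so the Efron–Stein inequality gives $\operatorname{Var}U=O(\log^2n/n)$. In particular, $f\in\mathcal C(r,K)$ with high probability.

It remains to separate the two means of $U$. Write $P=P_G+\varepsilon P_b$ according to the two parts of $c_\xi$.

Under $\nu_0$, estimate the $J$ terms of $P_b(s)$ nearest to $s$ in $L^1$ and the others in $L^2$. This gives $\mathbb E_0|P_b(s)|\le J\eta+CJ^{-1/2}$, which is $O(\eta^{1/3})$ for a suitable $J$. Under $\nu_1$, Jensen's inequality applied to the nearest term gives $\mathbb E_1|P_b(s)|\ge\frac2\pi(1-\eta)\ge\frac12$. Thus, for every $s$,
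$$\mathbb E_0|P(s)|\le\mathbb E|P_G(s)|+C\varepsilon\eta^{1/3},\qquad
\mathbb E_1|P(s)|\ge\max\big(\mathbb E|P_G(s)|,\ \varepsilon/2\big).$$

At least a proportion $t/5$ of the points $kn/N$ lie in the middle halves of the intervals forming $S$. At those points, $\mathbb E|P_G|=O(\ell^{-1/2})$. Therefore
$$\mathbb E_1U-\mathbb E_0U\ge\varepsilon\big(t/10-C\eta^{1/3}\big)-O(\ell^{-1/2})\ge c\varepsilon.$$
By (2.18) and Le Cam's method, $\mathcal E_p(r,K)\ge cr/\sqrt{\log r}$. ∎
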